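# The Price of Postponed Broadcast in Federated Learning over Nonuniform and Time-Varying Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex federated learning with $m$ clients, where the link of client $i$ is active in round $t$ with probability $p_i^t$. Xiang et al. removed the resulting bias of FedAvg by postponing the server's broadcast to the end of each round. A client then uploads before it downloads, so when $p_i^t=c$ a typical upload is $1/c$ rounds stale. We determine what this ordering costs the best possible algorithm.

When the probabilities are nonuniform but constant in time, with minimum $c$, it costs only a constant factor. With or without postponing, the minimax squared gradient norm after $T$ rounds is of order
$$\frac{L\Delta}{T}\Big(1+\frac1{c\sqrt m}\Big)+\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT},$$
with no logarithmic gap. The same holds for time-varying $p_i^t\ge c$ if some client has average probability $O(c)$. For general time-varying links and exact gradients, postponing can cost a factor $m^{1/4}$, and up to logarithms it never costs more.

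Our algorithm extrapolates stale gradients at all dyadic time scales, and a square-function inequality controls its error. It uses forecasts of the $p_i^t$, which can be learned for static links, and it still converges without them.

## I. INTRODUCTION

In federated learning, a parameter server (PS) trains a model on data that remain with $m$ clients [1]. If some links fail more often than others, FedAvg favors the well-connected clients and minimizes the wrong objective. Xiang, Ioannidis, Yeh, Joe-Wong and Su [2] corrected this with FedPBC, in which clients keep computing while disconnected and the PS sends its model only after receiving the uploads. The same ordering is forced on any system whose connections are too brief for a client to download, compute and reply.

The experiments in [2] suggest that the resulting staleness does little harm. Their guarantee, however, is of order $\sqrt{ms/T}$ for $s$ local steps. It also depends on the inverse square of a spectral gap, for which they prove a lower bound of order at most $c^4$ when $p_i^t\ge c$. This leaves a basic question: how much must be lost by postponing the broadcast?

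Existing results do not answer it. FedAWE [3] and FedSWE [4] keep the postponed broadcast and dispense with offline computation. They are analyzed under bounded gradient dissimilarity, and the comparison with FedAvg in [3] is empirical. The methods in [5]–[7] handle unknown availability, but give an active client the current model before it computes. For known $p_i^t=c$ and exact gradients, DASHA-PP [8] attains the slowdown factor $1+1/(c\sqrt m)$, which corresponds to the optimal finite-sum complexity [9]. It needs gradients at the two newest iterates, and postponing rules these out.

Glasgow and Wootters [10] come closest to our work. For strongly convex problems with known exponential delays, they showed that staleness of order $m$ costs a factor of only $\sqrt m$, and they attributed this to occasional very short delays. The non-convex guarantees in [11], [12] deteriorate with the delay. To our knowledge, no earlier non-convex method attains the factor $1+1/(c\sqrt m)$ under postponed broadcast.

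**Contributions.**

- We exhibit a periodic link profile on which every postponed algorithm loses a factor $m^{1/4}$ (Proposition 1).
- We propose *Federated Multiscale Extrapolation* (FedMEx). For every static profile, and for many time-varying ones, it is optimal up to a universal constant, even among algorithms that broadcast first (Theorem 1). In particular, once $c\ge1/\sqrt m$, it is as fast in order as any algorithm with perfect links.
- For every profile and exact gradients, we determine the minimax error under postponed broadcast up to logarithms. It follows that $m^{1/4}$ is the worst possible price, again up to logarithms (Theorem 2).

## II. PROBLEM FORMULATION

The PS and $m\ge2$ clients start from a common $x^0\in\mathbb R^d$ and minimize
$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[\ell_i(x;\xi)].$$
In round $t\in[T]$, client $i$ is active with probability $p_i^t$. These events are independent of each other and of the data samples. The *profile* $p=(p_i^t)$ is fixed in advance.

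Fix any integer $s\ge4$. A round of the **postponed** protocol has three steps.

1. Each client, active or not, draws one fresh sample. It evaluates the sample loss and its gradient at up to $s$ adaptively chosen points.
2. The active clients upload messages to the PS.
3. The PS multicasts a message to the active clients.

The **broadcast-first** protocol allows an additional multicast to the active clients before step 1. In both protocols, algorithms may be randomized and may use arbitrary messages and memory. After round $T$, the PS outputs a point $\hat x$.

Let $\mathcal E_{\rm post}$ and $\mathcal E_{\rm first}$ be the minimax values of $\mathbb E\|\nabla F(\hat x)\|^2$ for the two protocols. The supremum is over instances of any dimension that satisfy the assumptions of Section V-A. The infimum is over algorithms, which may depend on $p$. The *price of postponing* is $\mathcal E_{\rm post}/\mathcal E_{\rm first}\ge1$.

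To cover unknown profiles with $p_i^t\ge c$, call $\hat p$ a *$\delta$-forecast*, for $\delta\in[0,1]$, if
$$\hat p_i^t\in[c,1]\quad\text{and}\quad|p_i^t-\hat p_i^t|\le\delta\hat p_i^t\qquad\text{for all }i,t.$$
The choice $\hat p\equiv1$ is always a $1$-forecast, so $\delta=1$ is the setting of [2].

Throughout, $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

## III. A CASE STUDY ON THE COST OF POSTPONING

Under postponed broadcast, the PS hears about a new point only after some client has been active twice. With $p_i^t=c$, a window of $h\le1/c$ rounds contains about $mc^2h^2$ such round trips. As in the birthday problem, the first one takes about $1/(c\sqrt m)$ rounds. This delay can be expensive.

**Proposition 1.** *Let $h=\lfloor m^{1/4}\rfloor$ and $T\ge h$, and let gradients be exact. Set $p_i^t=1$ if $t\equiv1\pmod h$, and $p_i^t=h/m$ otherwise. Then*
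$$\mathcal E_{\rm first}\le\frac{4L\Delta}T,\qquad\mathcal E_{\rm post}\gtrsim m^{1/4}\frac{L\Delta}T.$$
*The lower bound holds even if every $F_i$ is $L$-smooth.*

For static links, the birthday delay equals the factor $1/(c\sqrt m)$ that broadcast-first algorithms already pay. To avoid any further loss, the PS must make a full step's progress in the time it takes $O(1)$ clients to complete a round trip.

Applying [8] to the round trips within windows of one fixed length $h$ falls short. It gives the factor $h+1/(c^2h\sqrt m)$, which is at least $1/(cm^{1/4})$. We therefore use all window lengths at once.

## IV. ALGORITHM: FedMEx

A warm-up produces an estimate $v^{\rm init}$ of $\nabla F(x^0)$. The following rounds are grouped into *slots* $n=0,\dots,N-1$, each of at least four rounds. The PS takes one step per slot, and we set $x^n=x^0$ for $n<0$. *Block* $(k,j)$ consists of the slots $n$ with $\lfloor n/2^k\rfloor=j$.

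**Extrapolation across scales.** For a sequence $g$ indexed by $\mathbb Z$, and $n$ in block $(k,j)$, put $a=(j-4)2^k$ and define
$$P_kg(n)=g(a)+\frac{n-a}{2^k}\big(g(a)-g(a-2^k)\big),\qquad D_kg=P_kg-P_{k+1}g.$$
On block $(k,j)$, the map $D_kg$ is affine in $n$. It combines the values of $g$ at four *anchor* times, all at most $a$. The absolute values of the four coefficients sum to at most $22$.

If $g$ is constant on $n\le0$, then $D_kg$ vanishes on blocks with $j\le4$, and
$$P_0g(n)=g(0)+\sum_{k\ge0}D_kg(n).\tag{1}$$

FedMEx estimates each term of (1) for $g(n)=\nabla F(x^n)$. The few fast clients supply the fine scales, and the many slow clients supply the coarse ones. Nested reference points were used in SNVRG [13]. Here we extrapolate linearly from them, which lets all scales be combined without a logarithmic loss.

**Algorithm 1: FedMEx**

*Input:* $x^0$, $v^{\rm init}$, the slots, a step size $\eta$, an integer $K\ge0$, and deterministic weights $w_i^{k,j}\ge0$. Set $B_k=\lceil2^{k-2-|k-K|/2}\rceil$.

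For all $k\ge0$ and $j\ge5$ with $j2^k<N$, run *request* $(k,j)$ as follows. The requests run concurrently.

1. In every round of block $(k,j-4)$, the PS multicasts the iterates at the four anchor times of block $(k,j)$.
2. During block $(k,j-3)$, each client that received them uses $B_k$ fresh samples $\xi$. It averages the affine maps $n\mapsto D_k[\nabla\ell_i(x^{\cdot};\xi)](n)$ on block $(k,j)$ to obtain $r_i^{k,j}$.
3. At its first active round in block $(k,j-2)$, if there is one, that client uploads $w_i^{k,j}r_i^{k,j}$. The PS forms $\bar r^{k,j}$, the sum of these uploads divided by $m$.

At the end of slot $n$, with $\bar r^{k,j}=0$ for $j\le4$, the PS sets
$$v^n=v^{\rm init}+\sum_k\bar r^{k,\lfloor n/2^k\rfloor}(n),\qquad x^{n+1}=x^n-\eta v^n.$$

*Output:* $\hat x$ drawn uniformly from $x^0,\dots,x^{N-1}$.

One sample and four gradient evaluations per round suffice. For $k=0,1,\dots$ in turn, reserve $B_k$ unused rounds in every block of scale $k$. Such a block has at least $4\cdot2^k$ rounds, and the scales up to $k$ use $2^k\sum_{l\le k}2^{-l}B_l\le3.5\cdot2^k$ of them.

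The analysis rests on a discrete, one-sided version of the classical square-function estimate for affine approximation [14].

**Lemma 1 (Square Function).** *Let $g$ take values in a Hilbert space, and let $E_0=\sum_{n\in\mathbb Z}\|g(n+1)-g(n)\|^2<\infty$. Then*
$$\sum_n\|g(n)-P_0g(n)\|^2\le64E_0,\qquad\sum_{k\ge0}4^{-k}\sum_n\|D_kg(n)\|^2\le420^2E_0.$$

**Remark 1.** Each message and each node's memory hold $O(\log T)$ vectors, and the PS needs only sums of uploads. When $p_i^t=c$ and slots have four rounds, a client answers a request of scale $k$ with probability at most $\min\{1,(4c2^k)^2\}$. Summing over $k$, it uploads $O(1)$ vectors per active round on average.

## V. CONVERGENCE RESULTS

### A. Assumptions

**Assumption 1 (Mean-Square Smoothness).** For all $x,y$,
$$\frac1m\sum_i\mathbb E_\xi\|\nabla\ell_i(x;\xi)-\nabla\ell_i(y;\xi)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2 (Bounded Variance).** For all $i$ and $x$, the vector $\nabla\ell_i(x;\xi)$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

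**Assumption 3 (Initialization).** $F(x^0)-\inf F\le\Delta$ and $\frac1m\sum_i\|\nabla F_i(x^0)\|^2\le2L\Delta$.

Assumption 1 is weaker than the smoothness of every sample loss required in [2], and it implies that $F$ is $L$-smooth. Assumption 3 restricts heterogeneity only at $x^0$. It holds with $\Delta=F(x^0)$ if the $F_i$ are nonnegative and $L$-smooth. Returning $x^0$ always gives error at most $2L\Delta$.

### B. Results

All proofs are in the Appendix. For a given request, let $Z_i=w_i^{k,j}$ if client $i$ is active in both the download block and the upload block, and let $Z_i=0$ otherwise. We say that the weights have *quality* $\theta\ge1$ if every request of scale $k$ satisfies
$$\mathbb EZ_i\le4,\qquad\frac{\operatorname{Var}Z_i}m\le\theta4^{-k},\qquad\frac1m\sum_i(\mathbb EZ_i-1)^2\le\beta_k^2,$$
for some numbers $\beta_k$ with $\sum_k4^k\beta_k^2\le\theta$. Write $\varepsilon_0^2=\mathbb E\|v^{\rm init}-\nabla F(x^0)\|^2$.

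**Lemma 2 (Tracking Error).** *There is a universal $C_1\ge1$ such that, for weights of quality $\theta$,*
$$\sum_{n=0}^{N-1}\mathbb E\|v^n-\nabla F(x^n)\|^2\le C_1\Big(\theta+\frac{2^K}m\Big)L^2\eta^2\sum_{n=0}^{N-1}\mathbb E\|v^n\|^2+C_1N\Big(\varepsilon_0^2+\frac{\sigma^2}{m2^K}\Big).$$

**Lemma 3 (Descent).** *For weights of quality $\theta$ and suitable $\eta$ and $K$,*
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{L\Delta\sqrt\theta}N+\Big(\frac{L\Delta\sigma}{mN}\Big)^{2/3}+\varepsilon_0^2.$$

The lower bounds reduce to a counting process with *keys* $1,\dots,J$. Every node starts with *progress* $0$. A node that receives a message takes the maximum of its own progress and the sender's. In step 1 of a round, a client with progress $j-1$ moves to $j$ if it holds key $j$, and repeats this as long as it can. Keys are assigned in one of two ways.

- **(A)** Key $j$ is held permanently by a nonempty set $S_j$ of clients.
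- **(B)** In each round, each client holds each key independently with probability $\lambda^{-2}$, where $\lambda\ge1$.

**Lemma 4 (Hard Instances).** *Fix either protocol. Suppose that, with probability at least $1/2$, the PS has progress less than $J$ after round $T$. Then the minimax error is at least a universal constant times*
$$\frac{L\Delta}{\sum_j\sqrt{m/|S_j|}}\quad\text{in case (A)},\qquad\min\Big\{\frac{L\Delta}{J\lambda},\frac{\sigma^2}{\lambda^2}\Big\}\quad\text{in case (B)}.$$
*In case (A) gradients are exact. If also $|S_j|\ge m/3$ for all $j$, then every $F_i$ is $L$-smooth.*

We now state the main theorem. Define
$$\mathcal R(a)=\frac{L\Delta}T\Big(1+\frac1{a\sqrt m}\Big)+\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT},\qquad\bar c=\min_i\frac1T\sum_{t=1}^Tp_i^t.$$

**Theorem 1.** *Let $p_i^t\ge c>0$ for all $i,t$, and let $T\ge12/c$.*

*(a) Given a $\delta$-forecast, FedMEx achieves*
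$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\mathcal R(c)+\frac{\delta L\Delta}{cT}.$$

*(b) $\mathcal E_{\rm first}\gtrsim\min\{L\Delta,\mathcal R(\bar c)\}$. Hence, whenever $\bar c\lesssim c$, and in particular for every static profile with $c=\min_ip_i$,*
$$\mathcal E_{\rm post}\asymp\mathcal E_{\rm first}\asymp\min\{L\Delta,\mathcal R(c)\}.$$

*(c) If $p_i^t\equiv c$ and $\sigma=0$, then $\mathcal E_{\rm post}\gtrsim\mathcal R(c)$ even when every $F_i$ is $L$-smooth.*

**Corollary 1.** *Let $p_i^t=p_i\ge c$ be unknown, $T\ge24/c$ and $\alpha\in(0,1)$. Suppose the clients spend the first $\lfloor T/2\rfloor$ rounds estimating their own $p_i$. With probability at least $1-\alpha$ over these rounds, FedMEx then has conditional expected error*
$$\lesssim\mathcal R(c)+\frac{L\Delta\sqrt{\log(2m/\alpha)}}{(cT)^{3/2}}.$$
*This is $O(\mathcal R(c))$ once $cT\ge\min\{m,c^{-2}\}\log(2m/\alpha)$.*

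Now let the profile be arbitrary, with zeros allowed. For an interval $I$ of rounds, let $q_i(I)$ be the probability that client $i$ is active at least twice in $I$. Let $\kappa(I)$ be the largest $k\in[m]$ such that at least $k$ clients have $q_i(I)\le1/(4k)$, or $0$ if there is none. Define
$$\Lambda(t)=\min\sum_I\sqrt{m/\kappa(I)},$$
where the minimum is over partitions of $[t]$ into intervals. A single round contributes $1$, so $1\le\Lambda(T)\le T$.

**Theorem 2.** *For every profile, every $T\ge1$ and $\sigma=0$,*
$$\frac{L\Delta}{\Lambda(T)\log(2T)}\lesssim\mathcal E_{\rm post}\lesssim\frac{L\Delta\sqrt{\log m}}{\Lambda(T)},\qquad\mathcal E_{\rm first}\gtrsim\frac{L\Delta}{m^{1/4}\Lambda(T)\log(2T)}.$$
*The price of postponing is therefore at most $Cm^{1/4}\sqrt{\log m}\,\log(2T)$. By Proposition 1, the exponent $1/4$ is sharp.*

**Remark 2.**

1. **On staleness.** As $c\to0$, the postponed protocol approaches the exponential-delay model of [10]. Let $p_i^t=c\le1/\sqrt m$ and $\sigma=0$. Theorem 1 reaches error $\epsilon^2$ after $O(m+\sqrt mL\Delta/\epsilon^2)$ client contacts in expectation. This equals the complexity of serial SPIDER [9], although a typical upload is about $m$ contacts old.
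2. **On linear speedup.** The noise terms depend only on the total number $mT$ of samples. They involve neither $c$ nor the heterogeneity, and this remains true without forecasts.
3. **On unknown probabilities.** If only $p_i^t\ge c$ is known, the first term of the bound becomes $L\Delta/(cT)$. We do not show that the term $\delta L\Delta/(cT)$ is necessary.
4. **On limitations.** Unlike FedPBC, FedMEx keeps state at the PS and multicasts $O(\log T)$ vectors. We have not optimized its constants or tested it numerically.

## REFERENCES

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Towards bias correction of FedAvg over nonuniform and time-varying communications," arXiv:2306.00280, 2023.

[3] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Efficient federated learning against heterogeneous and non-stationary client unavailability," NeurIPS, 2024.

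[4] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[5] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," NeurIPS, 2021.

[6] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," ICLR, 2024.

[7] B. Ying, Z. Li, and H. Yang, "Exact and linear convergence for federated learning under arbitrary client participation is attainable," NeurIPS, 2025.

[8] A. Tyurin and P. Richtárik, "A computation and communication efficient method for distributed nonconvex problems in the partial participation setting," NeurIPS, 2023.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

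[10] M. Glasgow and M. Wootters, "Asynchronous distributed optimization with stochastic delays," arXiv:2009.10717, 2020.

[11] X. Wang, Y. Sun, H.-T. Wai, and J. Zhang, "Dual-delayed asynchronous SGD for arbitrarily heterogeneous data," arXiv:2405.16966, 2024.

[12] W. Jiang, D. Yu, and Z. Li, "Variance reduction with delayed feedback for non-convex optimization," arXiv:2610.28510, 2026.

[13] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

[14] J. R. Dorronsoro, "A characterization of potential spaces," Proc. Amer. Math. Soc., vol. 95, 1985.

[15] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," ICML, 2021.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Math. Program., vol. 184, 2020.

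[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365, 2019.

## APPENDIX

We use the following standard consequence of $L$-smoothness [15]. If $x^{n+1}=x^n-\eta v^n$, then
$$F(x^{n+1})\le F(x^n)-\tfrac\eta2\|\nabla F(x^n)\|^2-\tfrac\eta2(1-L\eta)\|v^n\|^2+\tfrac\eta2\|v^n-\nabla F(x^n)\|^2.\tag2$$

### Proof of Proposition 1

*Upper bound.* Run SPIDER [9], taking one step per round. In a round with full participation, set $v^n=\nabla F(x^n)$. In any other round, set
$$v^n=v^{n-1}+\frac1h\sum_{i\text{ active}}\big(\nabla F_i(x^n)-\nabla F_i(x^{n-1})\big).$$
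Within a period, the error is a martingale whose increments have conditional variance at most $L^2\eta^2\|v^{n-1}\|^2/h$. Each increment affects at most $h$ rounds. Hence $\sum_n\mathbb E\|v^n-\nabla F(x^n)\|^2\le L^2\eta^2\sum_n\mathbb E\|v^n\|^2$. Summing (2) with $\eta=1/(2L)$ gives error at most $4L\Delta/T$ at a uniformly random iterate.

*Lower bound.* Split the clients into two halves, each of size at least $m/3$. Give the odd keys to one half and the even keys to the other. A client's progress exceeds its last downloaded value (initially $0$) by at most one. So the PS advances at most once per round.

Suppose the PS advances in round $t_1$ and next in round $t_2$. The client responsible for the second advance was active in $t_2$ and in some round of $[t_1,t_2)$. Therefore, in any window of at most $h$ rounds on which $p_i^t\equiv c$,
$$\mathbb E[\text{number of advances}]\le1+mc^2h^2/2.\tag3$$
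With $c=h/m$, the right side is at most $3/2$. The full round of a period adds at most one advance, so the expected final progress is at most $\frac52\lceil T/h\rceil$. Apply Markov's inequality and Lemma 4 with $J=5\lceil T/h\rceil$. ∎

### Proof of Lemma 1

Let $\gamma_k(r)=2^{-k}\big(g((r+1)2^k)-g(r2^k)\big)$ be the slope on block $(k,r)$. We have
$$g(n)-P_0g(n)=\sum_{r=n-4}^{n-1}\gamma_0(r)-4\gamma_0(n-5),$$
so the triangle inequality in $\ell^2$ gives the first claim.

For the second claim, define
$$E_k=2^k\sum_r\|\gamma_k(r)\|^2,\qquad A_k^2=2^k\sum_r\|\gamma_k(r)-\gamma_k(r-1)\|^2,$$
$$H_k^2=2^k\sum_r\|\gamma_k(r)-\gamma_{k+1}(\lfloor r/2\rfloor)\|^2.$$
The slope $\gamma_{k+1}(r)$ is the mean of $\gamma_k(2r)$ and $\gamma_k(2r+1)$. Thus $H_k^2=E_k-E_{k+1}$, and $\sum_kH_k^2\le E_0$.

Comparing $\gamma_k$ with the sequence $r\mapsto\gamma_{k+1}(\lfloor r/2\rfloor)$ gives $A_k\le2H_k+A_{k+1}/\sqrt2$. Since $A_k\le2\sqrt{E_0}$ for all $k$, iteration yields $A_k\le2\sum_{l\ge0}2^{-l/2}H_{k+l}$. By the triangle inequality,
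$$\sum_kA_k^2\le49E_0.\tag4$$

Let $n$ lie in block $(k,j)$. Put $b=2\lfloor j/2\rfloor-8\in\{j-9,j-8\}$ and $\bar\gamma=\frac12(\gamma_k(b-2)+\gamma_k(b-1))$. Then $P_{k+1}g(n)=g(b2^k)+(n-b2^k)\bar\gamma$, and so
$$D_kg(n)=2^k\sum_{r=b}^{j-5}(\gamma_k(r)-\bar\gamma)+\big(n-(j-4)2^k\big)\big(\gamma_k(j-5)-\bar\gamma\big).$$
The coefficients are nonnegative and sum to less than $10\cdot2^k$. Hence
$$\|D_kg(n)\|\le10\cdot2^k\sum_{r=j-10}^{j-5}\|\gamma_k(r)-\gamma_k(r-1)\|.$$
Squaring and summing over $n$ gives $\sum_n\|D_kg(n)\|^2\le3600\cdot4^kA_k^2$. Now apply (4). ∎

### Proof of Lemma 2

Consider tuples of functions $G=(G_i)_{i\in[m]}$ with the Hilbert norm $\|G\|^2=\frac1m\sum_i\mathbb E_{\xi\sim\mathcal D_i}\|G_i(\xi)\|^2$. Set $x^n=x^N$ for $n>N$, and define
$$G(n)=(\nabla\ell_i(x^n;\cdot))_i,\qquad g_i(n)=\nabla F_i(x^n),\qquad\bar g(n)=\nabla F(x^n).$$
All second moments below are finite, by induction on $n$. By Assumption 1, on every sample path,
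$$E_0:=\sum_n\|G(n+1)-G(n)\|^2\le L^2\eta^2\sum_{n=0}^{N-1}\|v^n\|^2.\tag5$$

Fix $n$. At scale $k$, let $Z_i$ and $r_i$ refer to request $(k,\lfloor n/2^k\rfloor)$. Define $r_i$ from the reserved samples even if client $i$ missed the download. By (1),
$$v^n-\bar g(n)=\big(v^{\rm init}-\bar g(0)\big)+\big(P_0\bar g(n)-\bar g(n)\big)+\sum_kb_k^n+\sum_kz_k^n,\tag6$$
where
$$b_k^n=\frac1m\sum_i(\mathbb EZ_i-1)D_kg_i(n),\qquad z_k^n=\frac1m\sum_i\big(Z_ir_i(n)-(\mathbb EZ_i)D_kg_i(n)\big).$$
Scales without a request contribute zero. Put $W_n=\sum_k4^{-k}\|D_kG(n)\|^2$.

*Bounding the bias.* The Cauchy–Schwarz and Jensen inequalities give $\|b_k^n\|\le\beta_k\|D_kG(n)\|$. A second use of Cauchy–Schwarz gives $\|\sum_kb_k^n\|^2\le\theta W_n$.

*Bounding the noise at one scale.* Condition on the history at the start of the download block. The anchor iterates are then fixed, all the $Z_i$ and $r_i$ are independent, and $r_i(n)$ has mean $D_kg_i(n)$. So $z_k^n$ has conditional mean zero. For a scalar $Z$ independent of a vector $r$,
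$$\operatorname{Var}(Zr)=\operatorname{Var}(Z)\,\mathbb E\|r\|^2+(\mathbb EZ)^2\operatorname{Var}(r).\tag7$$
The conditional second moment of $z_k^n$ is therefore at most
$$\theta4^{-k}\|D_kG(n)\|^2+\frac{16}{mB_k}\min\big\{\|D_kG(n)\|^2,(22\sigma)^2\big\}.$$
For $k\le K$, use the first entry of the minimum and $1/B_k\le4\cdot2^K4^{-k}$. For $k>K$, use the second entry and $\sum_{k>K}1/B_k\le10\cdot2^{-K}$. This gives
$$\sum_k\mathbb E\|z_k^n\|^2\lesssim\Big(\theta+\frac{2^K}m\Big)\mathbb EW_n+\frac{\sigma^2}{m2^K}.$$

*Combining the scales.* The request of scale $k$ begins after slot $n-5\cdot2^k$ and ends before slot $n-2^k$. Every request of scale at least $k+3$ thus ends before it begins. So the $z_k^n$ are orthogonal within each residue class of $k$ modulo $3$, and
$$\mathbb E\Big\|\sum_kz_k^n\Big\|^2\le3\sum_k\mathbb E\|z_k^n\|^2.$$

Finally, square (6) and sum over $n$. Lemma 1, applied pathwise, gives $\sum_nW_n\le420^2E_0$ and $\sum_n\|P_0\bar g(n)-\bar g(n)\|^2\le64E_0$. Inequality (5) completes the proof. ∎

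### Proof of Lemma 3

Take $\eta^{-1}=2L\sqrt{C_1(\theta+2^K/m)}$. Sum (2) and insert Lemma 2. The terms in $\|v^n\|^2$ have a nonpositive total coefficient, so
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{L\Delta}N\sqrt{\theta+2^K/m}+\frac{\sigma^2}{m2^K}+\varepsilon_0^2.$$
Choose the least $K\ge0$ with $2^K/m\ge\big(\sigma^2N/(m^2L\Delta)\big)^{2/3}$. ∎

### Proof of Lemma 4

We adapt the chain of [16] to allow a different scale for each key. The random rotation follows [16], [17], and the division of a chain among clients follows [18]. Case (B) follows [19], where the two noise terms of $\mathcal R$ were first shown to be necessary for a single machine. Take $x^0=0$.

*The chain.* For $j\in[J]$, let $\lambda_j=\sqrt{m/|S_j|}$ in case (A) and $\lambda_j=\lambda$ in case (B). Put $\lambda_0=\lambda_1$, $\lambda_{J+1}=\lambda_J$ and $\mu_j=2\max\{\lambda_j,\lambda_{j+1}\}$.

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\Phi(z)=5(2+\arctan z)$, so that $\Phi>0$ everywhere and $\Phi'\ge1$ on $[-2,2]$. For $y=(y_0,\dots,y_J)$, define $f=\sum_{j=0}^J(\phi_j+\psi_j)$, where
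$$\phi_j(y)=-\lambda_j\Gamma\Big(\frac{y_{j-1}}{\lambda_j}\Big)\Phi\Big(\frac{y_j}{\lambda_j}\Big),\qquad\psi_j(y)=-\int_0^{y_j}\Gamma\Big(\frac{|z|}{\lambda_j}\Big)\Big(1-\Gamma\Big(\frac z{\mu_j}\Big)\Big)dz.$$
In $\phi_0$, the factor $\Gamma$ is replaced by $1$.

The terms of index $j$ involve only $y_{j-1}$ and $y_j$. Their gradients are bounded by $C$ and their Hessians by $C/\lambda_j$. Thus $f$ is $C$-smooth. Since $|\phi_j|\le C\lambda_j$ and $\psi_j\ge-2\mu_j$, we also have $f(0)-\inf f\le C\sum_{j=1}^J\lambda_j$.

Every partial derivative of every term is nonpositive. Suppose $y_J\le\mu_J$, and let $j$ be the first index with $y_j\le\mu_j$. The factor $\Gamma$ in $\phi_j$ then equals $1$. If $|y_j|\le2\lambda_j$, then $\partial_j\phi_j\le-1$, and otherwise $\partial_j\psi_j=-1$. Hence
$$y_J\le\mu_J\ \Longrightarrow\ \text{some }j\text{ has }y_j\le\mu_j\text{ and }\partial_jf(y)\le-1.\tag8$$

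*The sample losses.* Let $\omega_{ij}=\lambda_j^2$ if client $i$ holds key $j$, and $\omega_{ij}=0$ otherwise. In case (B), the sample $\xi$ is the set of keys held. Define
$$f_{i,\xi}=f+\sum_{j=1}^J(\omega_{ij}-1)\chi_j\phi_j.$$
Here $\chi_j=1$ in case (A), and $\chi_j(y)=1-\Gamma\big(2\sum_{l>j}\Gamma(2y_l/\lambda)\big)$ in case (B). Averaged over $i$ and $\xi$, the coefficient $\omega_{ij}-1$ has mean zero and second moment at most $\lambda_j^2$. In particular, the losses average to $f$.

In case (A), each coordinate appears in at most two of the $\phi_j$. So
$$\Big\|\sum_j(\omega_{ij}-1)\big(\nabla\phi_j(y)-\nabla\phi_j(y')\big)\Big\|^2\le C\sum_j\frac{(\omega_{ij}-1)^2}{\lambda_j^2}\sum_{l\in\{j-1,j\}}(y_l-y_l')^2.$$
Averaging over $i$ gives mean-square smoothness with constant $C$. If all $|S_j|\ge m/3$, the bound holds for each $i$ separately.

In case (B), $\chi_j\phi_j$ and its derivatives vanish unless $y_{j-1}>\lambda$ and $y_l<\lambda$ for all $l>j$. At any point, at most two indices $j$ qualify. Also $(\Gamma')^2\le C\Gamma$, because $\Gamma\ge0$ has a bounded second derivative. The derivatives of $\chi_j$ vanish unless $\sum_{l>j}\Gamma(2y_l/\lambda)\le1$, so $\|\nabla\chi_j\|\le C/\lambda$ and $\|\nabla^2\chi_j\|\le C/\lambda^2$. It follows that $\nabla f_{i,\xi}$ has variance at most $C\lambda^2$, and that $\mathbb E\|\nabla^2f_{i,\xi}(y)\|^2\le C$. Integrating along segments gives mean-square smoothness.

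In both cases, the definitions give the following property.

(★) If client $i$ does not hold key $j$, then on the region where $|y_l|<1/2$ for all $l\ge j$, the function $f_{i,\xi}$ depends only on $y_0,\dots,y_{j-1}$.

*Rotation.* Let $U=(u_0,\dots,u_J)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Let $Q<\infty$ bound all the norms $\|\nabla f_{i,\xi}\|$. For a large radius $R$, set
$$\rho(x)=\frac{Rx}{\|x\|}\int_0^{\|x\|/R}(1-\Gamma(z))\,dz,\qquad\ell_i(x;\xi)=f_{i,\xi}(U^\top\rho(x))+\tfrac12(\|x\|-R/2)_+^2.$$
The map $\rho$ is the identity on the ball of radius $R$, and $\|\rho\|\le2R$. Its Jacobian has norm at most $1$ and is $C/R$-Lipschitz. For $R\ge Q$, the smoothness, variance and initial gap bounds therefore persist, up to constants.

We claim that, for $R$ large enough,
$$|\langle u_J,\rho(x)\rangle|<1/2\ \Longrightarrow\ \|\nabla F(x)\|\ge1/2.\tag9$$
If $\|x\|\ge R/2+Q+1$, the gradient of the quadratic term has norm at least $Q+1$, and the claim follows. Otherwise $\rho$ is the identity near $x$, and $\nabla F(x)=U\nabla f(U^\top x)+bx$ with $0\le b\le2(Q+1)/R$. For the index $j$ in (8), we get $\langle u_j,\nabla F(x)\rangle\le-1+b\mu_j\le-1/2$.

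*What the algorithm can learn.* Condition on the links, the samples and the algorithm's random seed. This fixes all progress values. Consider a modified run in which a client's queries in a round are answered with $u_{j+1},\dots,u_J$ replaced by zero, where $j$ is its progress after step 1 of that round.

By induction, the state of a node with progress $j$ in this run is a function of $u_0,\dots,u_j$. Any point $x$ that it queries or outputs thus satisfies $\mathbb E\langle u_l,\rho(x)\rangle^2\le4R^2/(d-J)$ for all $l>j$.

There are at most $smT+1$ such points. For $d$ large, all these inner products are less than $1/2$ in absolute value with probability at least $3/4$. On that event, (★) shows that the modified and true runs coincide. By (9) and the hypothesis of the lemma, $\|\nabla F(\hat x)\|\ge1/2$ with probability at least $1/4$. The same bound then holds for some fixed $U$.

*Scaling.* Replace $\ell_i(x;\xi)$ by $(C\epsilon^2/L)\,\ell_i(Lx/(C\epsilon);\xi)$, where $C$ is the smoothness constant above. Gradients scale by $\epsilon$, and Assumption 1 holds. The initial gap is $O(\epsilon^2\sum_j\lambda_j/L)$, and the variance in case (B) is $O(\epsilon^2\lambda^2)$. All the $\nabla F_i(0)$ are equal, so the second part of Assumption 3 follows from the first. Taking the largest $\epsilon$ that these bounds allow proves the lemma. ∎

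### Proof of Theorem 1

**(a)** Consider one client and an interval of even length $h$, with rounds numbered $1,\dots,h$. Put $\tau=ch$. Let $a=1-\prod_t(1-p^t)$ be the probability that the client is active in the interval, and define $\hat a$ likewise from $\hat p$. Both are at least $1-e^{-\tau}$. Telescoping the two products gives
$$|a-\hat a|\le\delta\sum_{t=1}^h\Big[\hat p^t\prod_{t'<t}(1-\hat p^{t'})\Big](1-c)^{h-t}.$$
The brackets sum to $\hat a$. Moreover, the terms with $t\le h/2$ contribute at most $e^{-\tau/2}$ to the sum, and so do the terms with $t>h/2$. Therefore
$$|a/\hat a-1|\le\delta\min\{1,1/\sinh(\tau/2)\}.\tag{10}$$

Take $N=\lfloor T/12\rfloor$ slots of four rounds each, after a warm-up of $8N$ rounds. For a request of scale $k$, let $a$ and $b$ be the client's activity probabilities for the download and upload blocks. Use the weight $1/(\hat a\hat b)$, and put $\tau_k=4c2^k$. By (10), $\mathbb EZ_i\le4$, and we may take
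$$\beta_k=3\delta\min\{1,1/\sinh(\tau_k/2)\}.$$
Since the $\tau_k$ form a geometric sequence, $\sum_k4^k\beta_k^2\lesssim\delta^2/c^2$. Also,
$$\operatorname{Var}Z_i=\frac{ab(1-ab)}{(\hat a\hat b)^2}\le\frac{8e^{-\tau_k}}{(1-e^{-\tau_k})^2}\le\frac8{\tau_k^2}.$$
The weights thus have quality $\theta\lesssim1+1/(mc^2)+\delta^2/c^2$.

In the first $4N$ rounds of the warm-up, each client averages $4N$ sample gradients at $x^0$. It uploads this average, with weight $1/\hat a$, at its first contact in the next $4N$ rounds. The PS divides the sum by $m$ to obtain $v^{\rm init}$.

Here $\tau=4cN\ge cT/6\ge2$. The weighted indicator of a contact has variance at most $\tau^{-2}$, and by (10) its mean is within $\min\{1,2\delta/\tau\}$ of $1$. By (7) and Assumption 3,
$$\varepsilon_0^2\lesssim\frac{(\delta^2+1/m)L\Delta}{(cT)^2}+\frac{\sigma^2}{mT}.$$
Lemma 3 now gives (a).

**(b)** We obtain each term of $\mathcal R(\bar c)$ separately.

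*The term $L\Delta/T$.* Alternate the keys between two halves of the clients. The largest progress grows by at most one per round, so Lemma 4 applies with $J=T+1$.

*The link term.* Give the odd keys to a set $S$ and the even keys to its complement. Let $M$ be the largest progress among the PS and the clients outside $S$. A client in $S$ has progress at most $M+1$, with equality only if $M$ is even.

Call an increase of $M$ to an odd value a *crossing*. A crossing requires an upload from $S$, and there is at most one per round. In either protocol,
$$\text{after }r\text{ crossings, }M\le2r\text{ and every node has progress at most }2r+1.\tag{11}$$
Let $S$ consist of one client that attains $\bar c$. Then $\mathbb EM\le2\bar cT$ after round $T$. Lemma 4 with $J=\lceil4\bar cT\rceil$ gives error $\gtrsim L\Delta/(\bar cT\sqrt m)$.

*The last term.* Let $\epsilon^2=\min\{L\Delta,\sigma^2/(mT)\}$ and $x^0=0$. Give all clients the loss $Lx^2/2-\xi x$ on $\mathbb R$, with $\xi\sim\mathcal N(\pm\epsilon,\sigma^2)$ for a common random sign. From $mT$ samples, any test of the sign errs with probability at least $\Pr(\mathcal N(0,1)>1)$. If $\hat x$ does not have the correct sign, then $|F'(\hat x)|\ge\epsilon$. So the error is $\gtrsim\epsilon^2$.

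*The middle term.* Put $\lambda^3=\sigma^2mT/(L\Delta)$, so that
$$\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}=\frac{L\Delta\lambda}{mT}=\frac{\sigma^2}{\lambda^2}.$$
If $\lambda^2<2$ or $\lambda^2>mT$, this is dominated by another term of $\mathcal R$. Otherwise use case (B), and process the $mT$ samples in order. A sample raises the largest progress by $r$ or more with conditional probability at most $\lambda^{-2r}$. The expected final progress is therefore at most $2mT/\lambda^2$. Apply Lemma 4 with $J=\lceil4mT/\lambda^2\rceil$.

These four bounds prove the first claim of (b). The second follows from (a) with $\delta=0$ and the option of returning $x^0$.

**(c)** If $c\sqrt m\ge1$, use the first construction in (b). Otherwise apply (3) to windows of length $h=\lfloor1/(c\sqrt m)\rfloor$, and use Lemma 4 with $J=3\lceil T/h\rceil$. In both cases every key is held by at least $m/3$ clients. ∎

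### Proof of Corollary 1

Let $\delta^2=36\log(2m/\alpha)/(cT)$. If $\delta\ge1$, use the forecast $\hat p\equiv1$. Otherwise, let $\hat p_i$ be the empirical frequency of client $i$, clipped to $[c,1]$. By the Chernoff bound, with probability at least $1-\alpha$, every client has $|\hat p_i-p_i|\le\delta p_i/2\le\delta\hat p_i$. Apply Theorem 1(a) to the remaining rounds, which are independent of the estimates. ∎

### Proof of Theorem 2

Let $a_i(I)$ be the probability that client $i$ is active at least once in $I$. Conditioning on its first active round gives $q_i(I)\le a_i(I)^2$.

*Upper bound.* Set $\Lambda(0)=0$. Shrinking an interval cannot decrease $\kappa$, so $\Lambda$ is nondecreasing. By its definition,
$$\Lambda(t')-\Lambda(t)\le\sqrt{m/\kappa((t,t'])}.\tag{12}$$
In particular, $\Lambda$ grows by at most one per round.

If $\Lambda(T)<10$, return $x^0$. Otherwise let $N=\lfloor\Lambda(T)/10\rfloor$. For $0\le n\le2N$, let $t_n$ be the first $t$ with $\Lambda(t)\ge5n$. Use the intervals $(t_n,t_{n+1}]$ as slots, with the first $N$ forming the warm-up. Each slot has at least four rounds. By (12), any run $I$ of $h$ consecutive slots has $\kappa(I)<m/h^2$.

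Put $k_h=\lceil m/h^2\rceil$, and call client $i$ *slow* in $I$ if $q_i(I)\le1/(4k_h)$. Since $k_h>\kappa(I)$, at most $k_h-1<m/h^2$ clients are slow. Every other client has $a_i(I)>1/(2\sqrt{k_h})$.

Consider a request whose blocks have $h=2^k$ slots. Give weight zero to the clients that are slow in its download or upload block. Give every other client the inverse of its response probability. There are two cases.

- If $h^2<m$, we may take $\beta_k^2=2/h^2$, and $\operatorname{Var}Z_i\le4k_h\le8m/h^2$.
- If $h^2\ge m$, no client is slow, so $\beta_k=0$. In each run of $h_0=\lceil\sqrt m\rceil$ slots, every client is active with probability above $1/2$. By independence, $\operatorname{Var}Z_i\le8\cdot2^{-\lfloor h/h_0\rfloor}\lesssim m/h^2$.

The first case covers $O(\log m)$ scales, so the weights have quality $\theta\lesssim\log m$.

In the warm-up, each client uploads $\nabla F_i(x^0)$ at its first contact, weighted in the same way with $h=N$. The same estimates and Assumption 3 give $\varepsilon_0^2\lesssim L\Delta/N^2$. Lemma 3 proves the upper bound.

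*A common lower-bound argument.* Let $r=\lceil\log_2(2T)\rceil$. Suppose $[T]$ is split into intervals, each with a nonempty set $S$ of at most $m/2$ clients. For each interval, create a segment of $2r+2$ keys that alternate between $S$ and its complement, starting with $S$. Concatenate the segments in time order.

Suppose further that, if all nodes begin an interval just before its segment, then more than $r$ crossings occur in it with probability at most $2^{-r}$. With probability at least $1/2$, this happens in no interval. Progress is monotone in its initial values, so (11) and induction show that no node completes a segment by the end of its interval. Lemma 4 then gives error
$$\gtrsim\frac{L\Delta}{r\sum\sqrt{m/|S|}},\tag{13}$$
where the sum is over the intervals.

Now take a partition that attains $\Lambda(T)$. For each of its intervals $I$, fix $k=\kappa(I)\ge1$ clients with $q_i(I)\le1/(4k)$.

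*Postponed protocol.* Let $S$ consist of $\min\{k,\lfloor m/2\rfloor\}\ge k/3$ of these clients. Each crossing after the first needs a client in $S$ that downloads in a round strictly after the previous crossing and uploads in a still later round. Given the past, this occurs within $I$ with probability at most $\sum_{i\in S}q_i(I)\le1/4$. So more than $r$ crossings have probability at most $4^{-r}$, and (13) gives the lower bound on $\mathcal E_{\rm post}$.

*Broadcast-first protocol.* For each of the $k$ clients, let $t_i$ be the first $t\in I$ with $a_i(I\cap[1,t])>\sqrt{q_i(I)}$, or the last round of $I$ if there is none. By independence,
$$a_i(I\cap[1,t])\,a_i(I\cap(t,T])\le q_i(I)\qquad\text{for every }t.$$
Within $I$, the client is thus active before $t_i$ with probability at most $1/(2\sqrt k)$. The same bound holds for activity after $t_i$.

Let $t^*$ be a median of the $t_i$, and split $I$ into $I\cap[1,t^*]$ and $I\cap(t^*,T]$. For the first part, choose $\lceil\sqrt k/2\rceil$ clients with $t_i\ge t^*$. For the second, choose the same number with $t_i\le t^*$. Each set has size at most $\min\{\sqrt k,m/2\}$.

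Apart from round $t^*$, each set has an active member in its part with probability at most $1/2$. More than $r$ crossings require at least $r$ such active rounds, which has probability at most $2^{-r}$ by independence. Finally,
$$\sqrt{m/|S|}\le\sqrt2\,k^{1/4}\sqrt{m/k}\le\sqrt2\,m^{1/4}\sqrt{m/\kappa(I)}.$$
Inserting this in (13) proves the lower bound on $\mathcal E_{\rm first}$. ∎
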